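# The Convergence Threshold of Nonconvex Federated Averaging and First-Order Meta-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated averaging (FedAvg), Reptile and first-order MAML update a shared model along a pseudo-gradient formed from several local gradient steps. For quadratic losses, the pseudo-gradient is the gradient of a surrogate objective. For general losses it is not a gradient, and it has been unknown how close these methods can come to a fixed point. We determine this limit up to absolute constants. For FedAvg with any $K\ge2$ local steps of any size $\eta\le1/L$, the smallest pseudo-gradient norm that can be guaranteed is
$$\Theta\big(\min\{\rho\eta^2K^2\zeta^2,\ L^2\eta^2K^2\zeta,\ \zeta\}\big),$$
where $L$ and $\rho$ are the Lipschitz constants of the gradients and Hessians, and $\zeta$ measures client heterogeneity. Above this threshold, a dimension-free number of rounds suffices. If $\eta\le1/(20KL)$, FedAvg itself attains the threshold by descending a mixture of multi-step MAML-type objectives. Below the threshold, an approximate fixed point need not exist. Even when an exact fixed point exists within a known radius, every randomized algorithm needs exponentially many queries to get below the threshold.

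## 1 Introduction

Many methods for learning from a collection of clients or tasks have two stages. Each client runs a few gradient steps from a shared model, and a server then moves the model along a weighted average of the gradients encountered. This average is called the pseudo-gradient. FedAvg (McMahan et al., 2017), its variants with server optimizers (Reddi et al., 2021), Reptile (Nichol et al., 2018) and first-order MAML (FOMAML; Finn et al., 2017) all have this form.

With a constant local stepsize, these methods generally do not approach a stationary point of the average loss. Their natural targets are their own fixed points, the zeros of the pseudo-gradient (Malinovsky et al., 2020; Pathak and Wainwright, 2020). In meta-learning this difference is intended, since the goal is a model that adapts well. Charles and Konečný (2021) proved that for quadratic losses the pseudo-gradient is the gradient of a surrogate objective, so that standard optimization theory applies.

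This explanation fails beyond quadratics. Charles and Rush (2022) showed that the pseudo-gradient need not be a gradient field, and exhibited periodic FedAvg trajectories for two nonsmooth clients. Chayti and Jaggi (2024) note that the bias of Reptile is not understood in general. To our knowledge, the following question has remained open. *On smooth nonconvex losses, how close to a fixed point can FedAvg come, and can any other algorithm come closer?*

### 1.1 Main Contributions

Write $\tau=\eta K$ for the local horizon. Existing nonconvex analyses of FedAvg compare the pseudo-gradient with the gradient of the average loss, which leaves an error of first order in $\tau$. For $\tau L\le1/20$, we prove convergence to a residual of order $\tau^2\zeta\min\{\rho\zeta,L^2\}$ (Theorem 1). The result holds for every nonnegative weighting of the local gradients, and so covers Reptile and FOMAML. The main observation is that the second half of a local path approximates backpropagation through its first half.

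For FedAvg, we then remove the restriction on the horizon. A restarted procedure attains the threshold in the abstract for every $K$ and every $\eta\le1/L$ (Theorem 2).

Finally, we prove matching lower bounds for all parameter values. There are two clients in $\mathbb R^3$ whose pseudo-gradient norm is everywhere at least a constant multiple of the threshold (Theorem 3). When the losses are coercive and an exact fixed point exists, getting below this level takes $\exp(\Omega(d))$ queries in dimension $d$, even with derivatives of every order (Theorem 4).

### 1.2 Related Work

**Convergence of local methods.** Nonconvex analyses such as Karimireddy et al. (2020) and Koloskova et al. (2020) bound the gradient of the average loss up to an error $O(\tau L\zeta)$. Refinements based on second-order heterogeneity (Luo et al., 2025; Patel et al., 2026) improve the coefficient of $\tau$. That criterion has a genuine first-order bias, and we do not improve it. We study the fixed-point residual, for which those comparisons also give only a first-order guarantee.

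**Surrogate objectives.** Nichol et al. (2018) and Dandi et al. (2022) use Taylor expansions to identify a gradient-alignment term at first order in the stepsize. Charles and Konečný (2021) show that, for quadratics, the gradient after $2N$ steps equals the $N$-step MAML gradient. Proposition 1 extends this identity to general losses, using the estimates for products of inner Jacobians from Ji et al. (2020). Mishchenko et al. (2023) treat one-step FOMAML as inexact descent on Moreau envelopes, with a second-order error. Our second surrogate extends their comparison to multi-step gradient descent.

**Hardness of fixed points.** Hirsch et al. (1989) proved exponential query bounds for Brouwer fixed points by hiding a long path, and Rubinstein (2016) gave a Euclidean version of their construction. Related hardness results hold for min-max optimization (Daskalakis et al., 2021) and performative prediction (Anagnostides et al., 2026). We use a smooth form of the path construction, with random hidden directions as in Carmon et al. (2020). The new step is to produce such a field from local gradient steps, at the scale of our upper bound.

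## 2 Problem Setup

There are finitely many clients with losses $f_i:\mathbb R^d\to\mathbb R$. We write $\mathbb E_i$ for the average over clients and set $f=\mathbb E_if_i$. Norms are Euclidean or operator norms, and $D$ denotes the Jacobian. Starting from $w$, client $i$ computes
$$w^i_0=w,\qquad g^i_k=\nabla f_i(w^i_k),\qquad w^i_{k+1}=w^i_k-\eta g^i_k .$$
Following Charles and Konečný (2021), fix weights $\theta_0,\dots,\theta_{K-1}\ge0$ that sum to one, with $\theta_0<1$. The pseudo-gradient and the server update are
$$G(w)=\mathbb E_i\sum_{k=0}^{K-1}\theta_kg^i_k,\qquad u_{r+1}=u_r-\beta\,\big(G(u_r)+\xi_r\big).\tag{1}$$
Here $\xi_r$ is an arbitrary error, for example from sampling clients or data. We call $\|G(w)\|$ the *residual* of $w$.

Reptile uses $\theta_k=1/K$. FedAvg uses the same weights with $\beta=\tau$, since then $w-\tau G(w)=\mathbb E_iw^i_K$. FOMAML uses $\theta_{K-1}=1$. The weights enter our bounds through
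$$m=\eta^2\sum_{k=0}^{K-1}\theta_k\,k(k+1).$$
For uniform weights, $m=\eta^2(K^2-1)/3\in[\tau^2/4,\tau^2/3]$.

## 3 Convergence of Local Update Methods with a Short Horizon

This section lists the assumptions, explains the difficulties, and compares $G$ with two surrogate gradients. The convergence theorem follows from that comparison.

### 3.1 Basic Assumptions

**Assumption 1.** Each $f_i$ is twice differentiable, $\nabla f_i$ is $L$-Lipschitz, and $\nabla^2f_i$ is $\rho$-Lipschitz. Moreover, $f^*=\inf f>-\infty$.

**Assumption 2.** For all $i$ and $w$, $\|\nabla f_i(w)-\nabla f(w)\|\le\zeta$.

Both assumptions hold throughout, with $L,\rho,\zeta>0$. We write $\Delta=f(u_0)-f^*$ and define the threshold
$$\epsilon_\star=m\,\zeta\,\min\{\rho\zeta,\ L^2,\ \tau^{-2}\}.$$
For uniform weights, this is the quantity in the abstract up to a factor between $1/4$ and $1/3$.

### 3.2 Challenges of Analyzing the Pseudo-Gradient

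First, $G$ has no exact potential, and using $f$ in its place costs an error of first order in $\tau$. A better potential must be bounded below and accurate uniformly in $K$.

Second, a Taylor expansion with a generic second-order remainder is not enough. The threshold vanishes with $\rho$, so the potential must be exact for quadratics at all orders in $\eta$.

Third, the error caused by a varying Hessian is quadratic in the local gradients, which are unbounded. It has to be controlled by the residual itself.

### 3.3 Properties of the Pseudo-Gradient

For $0\le k<K$, let $a=\lceil k/2\rceil$ and $b=\lfloor k/2\rfloor$. Define
$$\phi^i_k(w)=f_i(w^i_b)-\frac{\eta(a-b)}2\|g^i_b\|^2,\qquad \psi^i_k(w)=\min_p\Big\{f_i(p)+\frac{\|p-w\|^2}{2k\eta}\Big\},$$
with $\psi^i_0=f_i$. For even $k$, the function $\phi^i_k$ is the MAML loss with $k/2$ inner steps. The function $\psi^i_k$ is a Moreau envelope, and is used only when $\tau L\le1/20$.

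**Proposition 1.** Let $\tau L\le1/20$. Fix a client, omit its index from the path and from $\phi_k,\psi_k$, and let $0\le k<K$. Then
$$\|\nabla\phi_k(w)-g_k\|\le0.3\,k(k+1)\eta^2\rho\|g_0\|^2,$$
$$\|\nabla\psi_k(w)-g_k\|\le1.6\,k(k+1)\eta^2L^2\|g_0\|.$$
Each of $g_k$, $\nabla\phi_k(w)$ and $\nabla\psi_k(w)$ is within $\|g_0\|/19$ of $g_0$. Both $\phi_k(w)$ and $\psi_k(w)$ lie in $[f_i(w)-\tau\|g_0\|^2,\ f_i(w)]$.

Averaging gives two surrogates, each with its own error level:
$$\Phi_1=\mathbb E_i\sum_k\theta_k\phi^i_k,\quad e_1=\tfrac12m\rho\zeta^2,\qquad\qquad\Phi_2=\mathbb E_i\sum_k\theta_k\psi^i_k,\quad e_2=3mL^2\zeta.$$

**Proposition 2.** Let $\tau L\le1/20$. For $j\in\{1,2\}$ and every $w$,
$$\|\nabla\Phi_j(w)-G(w)\|\le\tfrac13\|G(w)\|+e_j,\qquad f^*-\tau\zeta^2\le\Phi_j(w)\le f(w).$$

### 3.4 Main Convergence Result

**Theorem 1.** Let $\tau L\le1/20$ and $0<\beta\le1/(10L)$. For $j\in\{1,2\}$, the iterates (1) satisfy
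$$\frac1R\sum_{r<R}\|G(u_r)\|^2\le\frac{8(\Delta+\tau\zeta^2)}{\beta R}+16e_j^2+\frac{31}R\sum_{r<R}\|\xi_r\|^2 .$$

Since $\min\{e_1,e_2\}\le3\epsilon_\star$, the exact method reaches residual $O(\epsilon_\star)$. The theorem includes plain FedAvg, for which $\beta=\tau$.

**Corollary 1.** In the setting of Theorem 1, let $\xi_r=0$.

1. Run FOMAML with $K=2N+1$, and let $\mathcal L_N(w)=\mathbb E_if_i(w^i_N)$ be the $N$-step MAML objective. Then
$$\min_{r<R}\|\nabla\mathcal L_N(u_r)\|=O\Big(\sqrt{\tfrac{\Delta+\tau\zeta^2}{\beta R}}+\rho\eta^2N^2\zeta^2\Big).$$
2. For fixed $L,\rho,\zeta,\Delta$ and small $\epsilon$, plain FedAvg with a suitable $\tau=\Theta(\sqrt\epsilon)$ reaches residual $\epsilon$ in $O(\epsilon^{-5/2})$ rounds.

For comparison, one-step FOMAML has a first-order error for the one-step MAML objective (Fallah et al., 2020). Doubling its number of steps makes the error second order. For the residual of FedAvg, a first-order analysis requires $\tau=O(\epsilon)$ and gives $O(\epsilon^{-3})$ rounds.

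## 4 Reaching the Threshold with an Arbitrary Horizon

In this section $\theta_k=1/K$ and $\eta\le1/L$, while $K$ is unrestricted. Products of local Jacobians can now be exponentially large near a saddle. We therefore work near points where $f$ has little negative curvature.

### 4.1 Properties of the Pseudo-Gradient near an Anchor

Call $p$ an *anchor* if $\|\nabla f(p)\|\le\zeta$ and $\nabla^2f(p)\succeq-I/(300\tau)$. Given an anchor, let $Q$ be the positive part of $\nabla^2f(p)$. Let $\mathcal B$ be the closed ball with center $p$ and radius $r_0=1/(300\rho\tau)$. Define
$$S_k=\eta\sum_{j<k}(I-\eta Q)^j,\qquad\sigma(w)=\|S_K\nabla f(w)\|+\tau\zeta.$$
The quantity $\sigma(w)$ estimates how far the clients move. Call $w$ *regular* if $\|w-p\|\le r_0/2$ and $\sigma(w)\le r_0/8$.

**Proposition 3.** Suppose $\rho\tau^2\zeta\le10^{-7}$. Then $\sigma$ is $2$-Lipschitz on $\mathcal B$. At every regular $w$, with $\sigma=\sigma(w)$:

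- (a) $\tau\|G(w)\|\le2\sigma$, $\ \sigma\le2\tau(\|G(w)\|+\zeta)$, and $\|DG(w)\|\le2.5/\tau$.
- (b) $\|\nabla\Phi_1(w)-G(w)\|\le45\rho\sigma^2$.
- (c) $f(w-\tau G(w))\le\Phi_1(w)+2\zeta\sigma+(\tau\zeta+\sigma/50)^2/(200\tau)$.

### 4.2 Main Convergence Result

Here a round computes either all the local endpoints $w^i_K$ from one point, or $\nabla f$ and $\nabla^2f$ at one point.

**Theorem 2.** There is an absolute constant $C$ such that, for every $K\ge2$ and $\eta\le1/L$, a deterministic algorithm finds a point of residual at most $C\epsilon_\star$ in
$$O\big(L(\Delta+\tau\zeta^2)/\epsilon_\star^2\big)$$
rounds.

In the main new case, the algorithm finds an anchor and runs (1) from it. Each run either succeeds or produces a point with a substantially smaller value of $f$.

## 5 Lower Bounds for Local Update Methods

We return to general weights and write $\ell=\min\{L,1/\tau\}$. The results of this section hold for all $L,\rho,\zeta,\eta>0$ and $K\ge2$.

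### 5.1 Vector Fields Generated by Two Clients

Consider smooth maps $A,Y:\mathbb R^n\to\mathbb R^{n+1}$ and $\Psi:\mathbb R^n\to[0,\infty)$. Call this triple *$B$-admissible* if:

- $\|A(x)\|=1$ and $\langle A(x),Y(x)\rangle=0$ for all $x$, and $\Psi(0)=0$.
- The maps $A$, $Y$, $\nabla\Psi$ and their first three derivatives are bounded by $B$.

The *field* of the triple is $W=\nabla\Psi-DA^\top Y$. It need not be a gradient.

**Proposition 4.** Fix $B\ge1$ and $\nu\in(0,1/2]$. There are $c,C>0$, depending only on $B$ and $\nu$, and scales
$$0<\lambda\le C\max\{\zeta/\ell,\ \ell/\rho\},\qquad S\ge c\,\epsilon_\star,$$
with the following property. Every $B$-admissible triple yields two smooth losses on $\mathbb R^n\times\mathbb R^{n+1}$ that satisfy Assumptions 1 and 2, whose average is minimized at the origin, and for which:

- (a) $G(\lambda x,0)=(S\widetilde W(x),0)$, where $\|\widetilde W(x)-W(x)\|\le\nu/2$.
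- (b) $\|G(\lambda x,\lambda z)\|\ge\|G(\lambda x,0)\|/9$ for every $z$.

Near $(\lambda x,\lambda z)$, the losses depend on the triple only through its values near $x$. They are coercive if $\Psi$ is coercive.

The two clients move in opposite directions in $z$, so those movements cancel. Both also drift in $x$, in the same direction, and this drift survives averaging.

### 5.2 Main Lower Bounds

**Theorem 3.** For an absolute constant $c>0$, there are two smooth losses on $\mathbb R^3$ that satisfy Assumptions 1 and 2 and have $\|G(w)\|\ge c\,\epsilon_\star$ for every $w$.

On this instance, FedAvg fails to converge from every initialization, and no server optimizer can make the residual small.

**Corollary 2.** Suppose either that $\tau L\le1/20$, or that the weights are uniform and $\eta\le1/L$. Then
$$\sup\ \inf_w\|G(w)\|=\Theta(\epsilon_\star),$$
where the supremum is over all instances satisfying Assumptions 1 and 2. Moreover, on the instance of Theorem 3, no differentiable $\Phi$ that is bounded below satisfies $\|\nabla\Phi-G\|\le\|G\|/3+e$ everywhere with $e<2c\epsilon_\star/3$.

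Thus the better of the two surrogates in Proposition 2 is optimal among all objectives that are bounded below, up to a constant factor. The same threshold remains a barrier when a fixed point exists.

**Theorem 4.** There are absolute constants $c,C>0$ such that the following holds for every sufficiently large odd $d$. Consider a randomized algorithm that makes at most $\exp(cd)$ queries, each returning the values and all derivatives of the client losses at one point. There are two smooth coercive losses on $\mathbb R^d$, satisfying Assumptions 1 and 2, such that:

1. The origin is a global minimizer of $f$.
2. $G$ has a zero of norm at most $C\max\{\zeta/\ell,\ell/\rho\}$.
3. With probability at least $9/10$, the algorithm's output has residual at least $c\,\epsilon_\star$.

## 6 Proofs of Main Results

The proofs follow the order of Sections 3–5. Two auxiliary lemmas are proved in the appendices.

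### 6.1 Proofs for Section 3: Short Horizon

#### Proof of Proposition 1

Let $H_j=\nabla^2f_i(w_j)$, and let $\bar H_j$ be the average of $\nabla^2f_i$ over the segment $[w_j,w_{j+1}]$. Then $g_{j+1}=(I-\eta\bar H_j)g_j$. Together with the chain rule, this gives
$$\begin{aligned}\nabla\phi_k&=(I-\eta H_0)(I-\eta H_1)\cdots(I-\eta H_{a-1})\,g_b,\\ g_k&=(I-\eta\bar H_{k-1})(I-\eta\bar H_{k-2})\cdots(I-\eta\bar H_b)\,g_b.\end{aligned}\tag{2}$$
For odd $k$, the last factor in the first line arises from differentiating $f_i-\frac\eta2\|\nabla f_i\|^2$. Both products have $a$ factors. These identities hold for every $\eta$.

Since $(1+\eta L)^K\le\exp(1/20)\le20/19$, we have $\|g_j\|\le(1+\eta L)^j\|g_0\|\le\frac{20}{19}\|g_0\|$. Pair the factors of (2) in order. For $j<a$,
$$\|H_j-\bar H_{k-1-j}\|\le\tfrac{20}{19}\,\rho\eta\,\big(k-2j-\tfrac12\big)\|g_0\|,$$
and
$$\sum_{j<a}\big(k-2j-\tfrac12\big)=a\big(b+\tfrac12\big)=\tfrac14k(k+1).$$
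Lemma 1(b) therefore gives
$$\|\nabla\phi_k-g_k\|\le\big(\tfrac{20}{19}\big)^2\,\tfrac14k(k+1)\eta^2\rho\|g_0\|^2,$$
which proves the first bound. Each of $g_k$ and $\nabla\phi_k$ is a product of $k$ matrices within $\eta L$ of $I$, applied to $g_0$. By Lemma 1(a), each is within $\|g_0\|/19$ of $g_0$.

The claims about $\psi_0$ are immediate, so let $k\ge1$. The problem defining $\psi_k$ is strongly convex. Its minimizer satisfies $p=w-k\eta\nabla f_i(p)$, and $\nabla\psi_k=\nabla f_i(p)$. Hence $\|\nabla\psi_k-g_0\|\le k\eta L\|\nabla\psi_k\|$, which implies
$$\|\nabla\psi_k-g_0\|\le\tfrac{20}{19}k\eta L\|g_0\|\le\tfrac1{19}\|g_0\|.$$
Also, $\|g_j-g_0\|\le\frac{20}{19}j\eta L\|g_0\|$. It follows that
$$\|\nabla\psi_k-g_k\|\le L\|p-w_k\|\le\eta L\sum_{j<k}\|\nabla\psi_k-g_j\|\le\tfrac{20}{19}\cdot\tfrac32k^2\eta^2L^2\|g_0\|.$$
This proves the second bound.

For the function values, smoothness gives $0\le f_i(w_j)-f_i(w_{j+1})\le\eta(1+\eta L/2)\|g_j\|^2$. Thus
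$$0\le f_i(w)-\phi_k(w)\le\tfrac{k\eta}2\big(1+\tfrac{\eta L}2\big)\big(\tfrac{20}{19}\big)^2\|g_0\|^2\le\tau\|g_0\|^2.$$
Finally, insert $f_i(p)\ge f_i(w)+\langle g_0,p-w\rangle-\frac L2\|p-w\|^2$ into the definition of $\psi_k$. This yields
$$0\le f_i(w)-\psi_k(w)\le\frac{k\eta\|g_0\|^2}{2(1-k\eta L)}\le\tau\|g_0\|^2.\qquad\blacksquare$$

#### Proof of Proposition 2

Let $v=\|\nabla f(w)\|$. Then $\mathbb E_i\|g^i_0\|\le v+\zeta$ and $\mathbb E_i\|g^i_0\|^2\le v^2+\zeta^2$. Proposition 1 gives $\|G-\nabla f\|\le(v+\zeta)/19$, and so
$$v+\zeta\le\tfrac{19}{18}(\|G\|+\zeta).$$

If $\|G\|\ge\zeta/2$, compare both $\nabla\Phi_j$ and $G$ with $\nabla f$:
$$\|\nabla\Phi_j-G\|\le\tfrac2{19}(v+\zeta)\le\tfrac19(\|G\|+\zeta)\le\tfrac13\|G\|.$$
Otherwise $v\le7\zeta/12$, and the first two bounds of Proposition 1 give
$$\|\nabla\Phi_1-G\|\le0.3\,m\rho(v^2+\zeta^2)\le e_1,\qquad\|\nabla\Phi_2-G\|\le1.6\,mL^2(v+\zeta)\le e_2.$$

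Proposition 1 also gives $f-\tau(v^2+\zeta^2)\le\Phi_j\le f$. The stated lower bound follows from $v^2\le2L(f-f^*)$ and $2\tau L\le1$. $\blacksquare$

#### Proof of Theorem 1

Each local step is a $(1+\eta L)$-Lipschitz map, so $G$ is $\frac{20}{19}L$-Lipschitz. Let $\widehat G_r=G(u_r)+\xi_r$. Every $u$ on the segment $[u_r,u_{r+1}]$ satisfies
$$\|G(u)-\widehat G_r\|\le\tfrac18\|\widehat G_r\|+\|\xi_r\|.$$
Proposition 2 then gives
$$\|\nabla\Phi_j(u)-\widehat G_r\|\le\tfrac12\|\widehat G_r\|+\tfrac43\|\xi_r\|+e_j.$$
Integrating along the segment and applying Young's inequality, we obtain
$$\Phi_j(u_{r+1})\le\Phi_j(u_r)-\tfrac\beta4\|\widehat G_r\|^2+\beta\big(\tfrac43\|\xi_r\|+e_j\big)^2.$$
Sum over $r$. The theorem follows from $\Phi_j(u_0)-\inf\Phi_j\le\Delta+\tau\zeta^2$ and $\|G(u_r)\|^2\le2\|\widehat G_r\|^2+2\|\xi_r\|^2$. $\blacksquare$

#### Proof of Corollary 1

In the first case, $\Phi_1=\mathcal L_N$ and $m=2N(2N+1)\eta^2$. Combine Theorem 1 with $\|\nabla\Phi_1\|\le\frac43\|G\|+e_1$. In the second case, $e_j=O(\tau^2)$ and $\beta=\tau$. Take $\tau$ to be a sufficiently small multiple of $\sqrt\epsilon$. $\blacksquare$

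### 6.2 Proofs for Section 4: Arbitrary Horizon

#### Proof of Proposition 3

Let $h_i=f_i-f$. Its gradient is bounded by $\zeta$, and its Hessian is $2\rho$-Lipschitz. A central difference of $\nabla h_i$ with step $t$ gives $\|\nabla^2h_i\|\le\zeta/t+\rho t$. Hence $\|\nabla^2h_i\|\le2\sqrt{\rho\zeta}$. On $\mathcal B$ we therefore have
$$\|\nabla^2f_i-Q\|\le\rho r_0+2\sqrt{\rho\zeta}+\frac1{300\tau}\le\frac1{100\tau}.\tag{3}$$
Since $0\preceq\eta Q\preceq I$, the matrices $S_k$ commute and satisfy $0\preceq S_k\preceq S_K\preceq\tau I$. Also $\|S_KQ\|\le1$. Thus $\|S_K\nabla^2f\|\le1.01$ on $\mathcal B$, which proves the Lipschitz bound on $\sigma$.

*Part (a).* Fix a client, and suppose that $w_l,\dots,w_{k-1}\in\mathcal B$, where $l<k\le K$. By (3), for $l\le j<k$ the vector $g_j$ is within $\|w_l-w_j\|/(100\tau)$ of $g_l-Q(w_l-w_j)$. Solving the resulting linear recursion gives
$$\|w_l-w_k-S_{k-l}\,g_l\|\le\tfrac1{100}\max_{l\le j<k}\|w_l-w_j\|.\tag{4}$$
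We have $\|S_kg_0\|\le\|S_Kg_0\|\le\sigma$. Induction with $l=0$ shows that $\|w_k-w\|\le2\sigma\le r_0/4$ for every $k\le K$. In particular, the whole path stays in $\mathcal B$.

Averaging (4) over clients gives $\|\tau G(w)-S_K\nabla f(w)\|\le\sigma/50$, which implies the first two bounds. By (3), the Jacobian of $w\mapsto w_K$ has norm at most $\exp(0.01)$. Hence $\tau\|DG(w)\|\le1+\exp(0.01)\le2.5$.

*Part (b).* We first show that
$$Z:=\max_{k<K}\eta(k+1)\|g_k\|\le11\sigma.$$
Fix $k<K$, with $a=\lceil k/2\rceil$ and $b=\lfloor k/2\rfloor$. By (3) and Lemma 1(a),
$$\|g_k-(I-\eta Q)^bg_a\|\le0.02\|g_a\|.$$
Any two points of the path are within $4\sigma$ of each other. So (4), applied from time $a$ to time $k+1$, gives
$$\eta(b+1)\|(I-\eta Q)^bg_a\|\le\|S_{b+1}g_a\|\le5\sigma.$$
Since $k+1\le2(b+1)\le2(a+1)$, we obtain $Z\le10\sigma+0.04Z$, and hence $Z\le11\sigma$.

The paired Hessians in (2) differ by at most $4\rho\sigma$. Lemma 1(b) and $a\le b+1$ now give
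$$\|\nabla\phi_k-g_k\|\le\exp(0.01)\cdot4\rho\sigma\cdot\eta a\|g_b\|\le45\rho\sigma^2.$$
Averaging proves (b).

*Part (c).* Because $\eta\le1/L$, the descent lemma gives
$$f_i(w^i_K)\le\phi^i_k(w)\le f_i(w).\tag{5}$$
Each $h_i$ is $\zeta$-Lipschitz, and $\mathbb E_ih_i(w)=0$. Therefore $\mathbb E_if(w^i_K)\le\Phi_1(w)+2\zeta\sigma$.

By (4), every endpoint $w^i_K$ is within $\tau\zeta+\sigma/50$ of $w-S_K\nabla f(w)$. The variance of the endpoints is thus at most $(\tau\zeta+\sigma/50)^2$. By (3), $f+\|\cdot\|^2/(200\tau)$ is convex on $\mathcal B$. Jensen's inequality, applied at $\mathbb E_iw^i_K=w-\tau G(w)$, proves (c). $\blacksquare$

#### Proof of Theorem 2

Let $q=\rho\tau^2\zeta$. Note that $\epsilon_\star\le\zeta\min\{1,\tau^2L^2\}$, so $L\tau\zeta^2/\epsilon_\star^2\ge1$. Additive constants in the round count can therefore be ignored.

*Case 1: $\tau L\le1/20$.* Apply Theorem 1 with $\beta=1/(10L)$ and return the iterate of smallest residual.

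*Case 2: $\tau L>1/20$ and $q>10^{-7}$.* Here $\epsilon_\star=\Theta(\zeta)$, so residual $3\zeta$ suffices. If $\|G(w)\|>3\zeta$, some client has $\|w-w^i_K\|>3\tau\zeta$, and hence $\sum_{k<K}\|g^i_k\|^2\ge9K\zeta^2$. Along its path,
$$f(w^i_{k+1})-f(w^i_k)\le-\tfrac\eta2\|\nabla f(w^i_k)\|^2+\tfrac\eta2\zeta^2\le-\tfrac\eta4\|g^i_k\|^2+\eta\zeta^2.$$
Moving to $w^i_K$ decreases $f$ by at least $\tau\zeta^2$. This can happen at most $\Delta/(\tau\zeta^2)\le20L\Delta/\zeta^2$ times.

*Case 3: $\tau L>1/20$ and $q\le10^{-7}$.* Here $\epsilon_\star=\Theta(q\zeta)$ and $r_0=\tau\zeta/(300q)\ge33000\,\tau\zeta$. Set $\epsilon=5\cdot10^7q\zeta$. The algorithm alternates between two phases.

The first phase finds an anchor. If $\|\nabla f\|>\zeta$, take a gradient step of size $1/L$, which decreases $f$ by at least $\zeta^2/(2L)$. If instead $\nabla^2f$ has an eigenvalue below $-1/(300\tau)$, move a distance $2r_0$ along a corresponding unit eigenvector. Choose its sign so that its inner product with $\nabla f$ is nonpositive. By Taylor's theorem, $f$ decreases by at least $\frac23\rho r_0^3\ge\tau\zeta^2$.

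The second phase starts at the anchor $u_0=p$ and runs (1) with $\beta=\tau/10$ and $\xi_r=0$. Write $G_r=G(u_r)$. At index $r$:

- If $\|G_r\|\le\epsilon$, return $u_r$.
- Otherwise, if $\sum_{j<r}\|G_j\|^2\ge150^2\zeta^2$, restart the first phase from $u_r-\tau G_r$.
- Otherwise, take the next step.

We show by induction that every segment traversed in this phase consists of regular points with $\sigma\le500\tau\zeta$. Suppose a step is taken from $u_r$. Then
$$\|u_r-p\|\le\frac\beta\epsilon\sum_{j<r}\|G_j\|^2\le\frac{r_0}4.$$
We have $\sigma(u_0)\le2\tau\zeta$. For $r\ge1$, the induction hypothesis, Proposition 3 and $\|G_{r-1}\|\le150\zeta$ give
$$\sigma(u_r)\le2\tau(\|G_{r-1}\|+\zeta)+2\beta\|G_{r-1}\|\le332\,\tau\zeta.$$
So $u_r$ is regular, and the next step has length at most $\sigma(u_r)/5\le67\tau\zeta$. Since $\sigma$ is $2$-Lipschitz, the claim follows.

On each such segment, Proposition 3 gives
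$$\|\nabla\Phi_1(u)-G_r\|\le\tfrac14\|G_r\|+45\rho(500\tau\zeta)^2\le\tfrac14\|G_r\|+\tfrac14\epsilon\le\tfrac12\|G_r\|.$$
Thus each step decreases $\Phi_1$ by at least $\tau\|G_r\|^2/20$. By (5), $\Phi_1(p)\le f(p)$. At a restart we therefore have $\Phi_1(u_r)\le f(p)-1125\tau\zeta^2$, and Proposition 3(c) gives
$$f(u_r-\tau G_r)\le f(p)-1125\,\tau\zeta^2+1001\,\tau\zeta^2\le f(p)-\tau\zeta^2.$$

The second phase is entered at most $1+\Delta/(\tau\zeta^2)$ times, and each entry uses $O(\zeta^2/\epsilon_\star^2)$ rounds. The first phase takes $O(L\Delta/\zeta^2)$ steps in total. Since $1/\tau<20L$, the stated bound follows. $\blacksquare$

### 6.3 Proofs for Section 5: Lower Bounds

#### Proof of Proposition 4

Constants in $O(\cdot)$ depend only on $B$. The proof has four steps.

*Step 1: normalized losses.* Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Consider a stepsize $h$ with $hK\le t_0$, where $t_0\le1/10$ is chosen below. For $\alpha\in(0,1]$, define
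$$F_\pm(x,z)=\tfrac12\|z\|^2+\kappa\,\chi(\|z\|^2)\,\langle A(x),z\rangle\big(\langle Y(x),z\rangle\pm\alpha\big)+s\,\Psi(x),$$
where
$$s=\tfrac12\kappa^3\alpha^2h^2\sum_k\theta_k\,k(k+1).$$
Choose $\kappa=\kappa(B)\in(0,1/(2B)]$ small enough that:

- The derivatives of $F_\pm-\frac12\|z\|^2$ of orders one to three are bounded by $1/2$.
- The gradient of $(F_+-F_-)/2$ is bounded by $\alpha$.

The average of $F_+$ and $F_-$ is nonnegative and vanishes at the origin. Let $\widehat G=(\widehat G_x,\widehat G_z)$ be their pseudo-gradient with stepsize $h$.

Since $F_-(x,z)=F_+(x,-z)$, the two paths from $(x,0)$ are reflections of each other. Hence $\widehat G_z(x,0)=0$, and $\widehat G_x(x,0)$ can be computed from $F_+$ alone.

*Step 2: the drift.* Let $(x_j,z_j)$ be the path of $F_+$ from $(x,0)$. Fix $k<K$ and put $t=hk$. The initial gradient is $O(\alpha)$, and gradients grow by a factor of at most $\exp(3t_0/2)$ along the path. So $\|z_j\|=O(\alpha t)$ for $j\le k$. For small $t_0$, the path stays in $\|z\|\le1$. In that region,
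$$\nabla_zF_+=Mz+\kappa\alpha A,\qquad M=I+\kappa(AY^\top+YA^\top),$$
$$\nabla_xF_+=\Gamma(x,z)+s\nabla\Psi,\qquad\Gamma(x,z)=\kappa\big(\alpha+\langle Y,z\rangle\big)DA^\top z+\kappa\langle A,z\rangle DY^\top z.$$
It follows that $X:=\max_{j\le k}\|x_j-x\|=O(\alpha^2t^2+st)$.

From now on, evaluate $A$, $Y$, $M$ and their derivatives at the starting point $x$. Then
$$z_{j+1}=(I-hM)z_j-h\kappa\alpha A+O(h\alpha X).$$
Because $MA=A+\kappa Y$, this gives $z_k=\bar z+O(\alpha t^3+\alpha tX)$, where
$$\bar z=-\kappa\alpha hk\,A+\kappa\alpha h^2\binom k2(A+\kappa Y).$$
Differentiating $\|A\|^2=1$ and $\langle A,Y\rangle=0$ gives $DA^\top A=0$ and $DY^\top A=-DA^\top Y$. Therefore
$$\Gamma(x,\bar z)=\kappa^3\alpha^2h^2\Big[\binom k2-k^2\Big]DA^\top Y+O(\alpha^2t^3).$$
On $\|z\|=O(\alpha t)$, the map $\Gamma$ is $O(\alpha)$-Lipschitz in $z$ and $O(\alpha^2t)$-Lipschitz in $x$. Hence
$$\nabla_xF_+(x_k,z_k)=s\nabla\Psi(x)-\tfrac12\kappa^3\alpha^2h^2k(k+1)\,DA^\top Y+O(\alpha^2t^3+st_0).$$
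Multiply by $\theta_k$ and sum. Since $\sum_k\theta_k\alpha^2(hk)^3=O(st_0)$, we get
$$\widehat G_x(x,0)=s\,\big(W(x)+O(t_0)\big).$$
Fix $t_0=t_0(B,\nu)$ so that the $O(t_0)$ term has norm at most $\nu/2$.

*Step 3: points with $z\ne0$.* The Jacobian $D\widehat G$ is a convex combination of products $HJ$. Here $H$ is a Hessian of $F_\pm$, and $J$ is the Jacobian of fewer than $K$ local steps. We have $\|H\|\le3/2$, and the $zz$ block of $H$ is at least $I/2$. By Lemma 1(a), $\|J-I\|\le\exp(0.15)-1\le1/6$.

Consequently $\|D\widehat G\|\le2$, and $\langle v,D\widehat G\,v\rangle\ge\|v\|^2/4$ for every $v=(0,z)$. Integrating from $(x,0)$, where $\widehat G_z=0$, gives $\|\widehat G(x,z)\|\ge\|z\|/4$. Thus
$$\|\widehat G(x,0)\|\le\|\widehat G(x,z)\|+2\|z\|\le9\|\widehat G(x,z)\|.$$

*Step 4: scaling.* Set
$$\mu=t_0\ell,\qquad h=\eta\mu,\qquad\alpha=\min\{1,\rho\zeta/\mu^2\},\qquad\lambda=\zeta/(\mu\alpha),$$
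and define $f_\pm(w)=\mu\lambda^2F_\pm(w/\lambda)$. Then $hK\le t_0$. The Hessians are bounded by $3\mu/2\le L$, the third derivatives by $\mu/\lambda\le\rho$, and the heterogeneity by $\mu\lambda\alpha=\zeta$.

Finally, $G(\lambda w)=\mu\lambda\widehat G(w)$. So (a) and (b) hold with $\lambda=\max\{\zeta/\mu,\mu/\rho\}$ and
$$S=\mu\lambda s=\tfrac12\kappa^3m\zeta\min\{\mu^2,\rho\zeta\}\ge\tfrac12\kappa^3t_0^2\,\epsilon_\star.$$
Locality and coercivity follow from the formula for $F_\pm$. $\blacksquare$

#### Proof of Theorem 3

Take $n=1$, $A(x)=(\cos x,\sin x)$, $Y(x)=(-\sin x,\cos x)$ and $\Psi=0$. This triple is $1$-admissible, and $W\equiv-1$. Proposition 4 with $\nu=1/2$ gives $\|G\|\ge S/12$ everywhere. $\blacksquare$

#### Proof of Corollary 2

The first statement combines Theorems 1–3. A function $\Phi$ as in the second statement would satisfy $\|\nabla\Phi\|\ge\frac23c\epsilon_\star-e>0$ everywhere. But a differentiable function that is bounded below has points of arbitrarily small gradient. To see this, minimize $\Phi(w)+t\sqrt{1+\|w\|^2}$ and let $t\downarrow0$. $\blacksquare$

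#### Proof of Theorem 4

Write $d=2n+1$, fix a unit vector $v_0\in\mathbb R^n$, and let $T=\lfloor\exp((n-1)/50000)\rfloor$. Draw $v_1,\dots,v_T$ independently and uniformly from the unit sphere of $v_0^\perp$. We use the spherical cap bound (Ball, 1997): for fixed $y$ with $\|y\|\le1$ and $0\le t<1$,
$$\Pr(\langle v_j,y\rangle\ge t)\le\exp(-(n-1)t^2/2).$$

Let $\mathcal E$ be the event that $|\langle v_j,v_k\rangle|\le1/100$ for all distinct $j,k$. Its complement has probability at most $T^2\exp(-(n-1)/20000)=o(1)$. On $\mathcal E$, apply Proposition 4 to the triple of Lemma 2.

The resulting losses are coercive, and the origin minimizes $f$. Lemma 2(a) gives $\langle\widetilde W(x),x\rangle>0$ on $\|x\|=3$. By Brouwer's theorem, the continuous field $\widetilde W$ has a zero inside this sphere. Hence $G$ has a zero of norm at most $3\lambda$.

Now fix the random seed of an algorithm making $N\le T/6-1$ queries, and regard its output as query $N+1$. Consider a simulated run in which query $r\le N$ is answered by the instance built from $v_1,\dots,v_{6r}$ only. If those vectors are not nearly orthogonal, use a fixed default answer.

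The simulated query $(\lambda x_r,\lambda z_r)$ depends only on $v_1,\dots,v_{6(r-1)}$. By the cap bound and a union bound, the index $\iota$ of Appendix B satisfies
$$\iota(x_r)\le6(r-1)\qquad\text{for all }r\le N+1,$$
except with probability at most $T^2\exp(-(n-1)/50)=o(1)$.

When this event and $\mathcal E$ both hold, Lemma 2(c) shows by induction that the simulated and real runs coincide. The output then has index at most $T-6$. By Lemma 2(b) and Proposition 4, its residual is at least $S\nu/18$.

Averaging over the seed shows that, for large $n$, some fixed choice of vectors in $\mathcal E$ forces this conclusion with probability at least $9/10$. $\blacksquare$

## 7 Conclusion and Future Work

We have determined, up to absolute constants, how small the FedAvg residual can be made on smooth nonconvex losses, for every number of local steps and every stepsize $\eta\le1/L$. For short horizons, the result covers all nonnegative weightings of the local gradients, and the unmodified methods attain it. In that regime, one quantity governs the existence of approximate fixed points, the cost of finding them, and the accuracy of any surrogate objective.

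For long horizons, our algorithm uses restarts and negative-curvature steps. Whether a simple perturbation of FedAvg suffices there remains open. It would also be useful to find the sharp threshold when gradient noise or Hessian heterogeneity is treated as a separate parameter.

# Appendices

## A Auxiliary Lemma for the Upper Bounds

Part (a) with $X=I$, and the telescoping argument in part (b), are used for multi-step MAML by Ji et al. (2020).

**Lemma 1.** Let $\delta\ge0$, and let all matrices below be square and of the same size.

- (a) If $\|X\|\le1$ and $\|X_j-X\|\le\delta$, then $\|X_1\cdots X_k-X^k\|\le(1+\delta)^k-1$.
- (b) If $\|X_j\|,\|X'_j\|\le1+\delta$, then $\|X_1\cdots X_k-X'_1\cdots X'_k\|\le(1+\delta)^{k-1}\sum_j\|X_j-X'_j\|$.

*Proof.* For (a), write $X_j=X+(X_j-X)$ and expand. The terms containing exactly $l\ge1$ differences have total norm at most $\binom kl\delta^l$. For (b), replace the factors one at a time. $\blacksquare$

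## B Auxiliary Lemma for the Lower Bounds

Fix a unit vector $v_0\in\mathbb R^n$ and an integer $T\ge6$. Let $v_1,\dots,v_T$ be unit vectors orthogonal to $v_0$, with pairwise inner products at most $1/100$ in absolute value. For $\|x\|\le2$, let $\iota(x)$ be the largest $j\ge1$ with $\langle v_j,x\rangle\ge2/5$. Set $\iota(x)=0$ if there is no such $j$ or if $\|x\|>2$.

The following is a smooth version of the construction of Hirsch et al. (1989) and Rubinstein (2016).

**Lemma 2.** There are absolute constants $B\ge1$ and $\nu\in(0,1/2]$, and a construction of a $B$-admissible triple $(A,Y_T,\Psi)$ from these vectors, with the following properties. The maps $A$ and $\Psi$ do not depend on $T$ or on $v_1,\dots,v_T$, and $\Psi$ is coercive. Moreover:

- (a) $\langle W(x),x\rangle\ge\|x\|/2$ whenever $\|x\|\ge3$.
- (b) $\|W(x)\|\ge\nu$ whenever $\iota(x)\le T-6$.
- (c) If $6\le T'\le T$ and $\iota(x)\le T'-6$, then $Y_T$ agrees near $x$ with the map $Y_{T'}$ built from $v_1,\dots,v_{T'}$.

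*Proof.* We build a curve, a field around it, and then the triple.

*The curve.* Let $\gamma_0$ be piecewise linear, with $\gamma_0(j)=-jv_0$ for integers $j\le0$ and $\gamma_0(j)=v_j$ for $1\le j\le T$. Convolve it with a fixed smooth even probability density supported in $[-0.01,0.01]$. This defines $\gamma(t)$ for $t\le T-1$. Each derivative of $\gamma$ is bounded by an absolute constant, and
$$\|\gamma'\|\le1.5,\qquad\|\gamma-\gamma_0\|\le0.015,\qquad\langle\gamma',v_0\rangle\le0.$$

Any combination of at most four of the $v_j$ has squared norm at least $0.97$ times the sum of its squared coefficients. For a convex combination of two consecutive edge vectors of $\gamma_0$, that sum is at least $1/5$. On an interval of length $1/2$, the derivative $\gamma'$ stays in the convex hull of two consecutive edge vectors. Hence $\|\gamma'\|\ge2/5$, and $\|\gamma(t)-\gamma(t')\|\ge\frac25|t-t'|$ when $|t-t'|\le1/2$.

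If $|t-t'|\ge1/2$, then $\gamma_0(t)-\gamma_0(t')$ involves at most four of the $v_j$, and one coefficient has magnitude at least $1/6$. Combining the two cases,
$$\|\gamma(t)-\gamma(t')\|\ge\tfrac18\min\{1,|t-t'|\}.\tag{6}$$

*The tube.* For a small absolute constant $\delta\le1/100$, let $U$ be the open $4\delta$-neighborhood of $\gamma((-\infty,T-2])$. Fix $x\in U$. By (6), all parameters $t$ with $\|x-\gamma(t)\|\le4\delta$ lie in an interval of length at most $64\delta$. For small $\delta$, throughout that interval,
$$\frac{d^2}{dt^2}\,\tfrac12\|x-\gamma(t)\|^2=\|\gamma'\|^2-\langle x-\gamma,\gamma''\rangle\ge\tfrac1{10}.$$
So $x$ has a unique nearest point $\gamma(t(x))$. Apply the implicit function theorem to the scalar equation $\langle x-\gamma(t),\gamma'(t)\rangle=0$. It shows that $t(x)$ is smooth, with each derivative bounded by an absolute constant. Put $y=x-\gamma(t(x))$, so that $y\perp\gamma'(t(x))$.

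*The field.* Fix a smooth partition of unity $\pi_0,\dots,\pi_3$ on $[0,\infty)$. Require that only $\pi_j$ and $\pi_{j+1}$ can be nonzero on $[j,j+1]$, for $j=0,1,2$. Require also that $\pi_0=1$ on $[0,1/2]$ and $\pi_3=1$ on $[3,\infty)$. On $U$, evaluate these functions at $\|y\|/\delta$ and set
$$V_0=\pi_0\gamma'-\pi_1\,y/\delta-\pi_2\gamma'+\pi_3v_0.$$
This is a convex combination of at most two vectors. Their inner product is nonnegative, and their norms lie in $[2/5,2]$. Hence $1/5\le\|V_0\|\le2$.

Let $\vartheta$ be a translate of a fixed smooth step function, with values in $[0,1]$, equal to $1$ for $t\le T-4$ and $0$ for $t\ge T-3$. Define
$$V=v_0+\vartheta(t(x))\,(V_0-v_0)\ \text{ on }U,\qquad V=v_0\ \text{ elsewhere}.$$
Then $V$ is smooth, $\|V\|\le2$, and each derivative of $V$ is bounded by an absolute constant.

*The triple.* Let $A(x)=(2x,\|x\|^2-1)/(1+\|x\|^2)$ be the inverse stereographic projection. It has unit norm, its derivatives have dimension-free bounds, and
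$$DA^\top DA=\omega I,\qquad\omega(x)=4/(1+\|x\|^2)^2.$$
Set $Y_T=DA\,V$, which is orthogonal to $A$. Let $\varphi$ be a fixed smooth nondecreasing function, equal to $0$ on $[0,2]$ and $1$ on $[3,\infty)$. Put $\Psi(x)=\int_0^{\|x\|}\varphi$. The triple is $B$-admissible for an absolute constant $B$, and its field is
$$W(x)=\varphi(\|x\|)\frac x{\|x\|}-\omega(x)V(x).$$

*Verification.* For $\|x\|\ge3$ we have $\omega\le1/25$, which proves (a).

Suppose that $\|x-\gamma(t)\|\le4\delta$ with $t\ge1$, and let $j$ be an integer nearest to $t$. Then $\|x\|\le2$ and $\langle v_j,x\rangle\ge0.495-0.015-0.04>2/5$. Thus every parameter $t$ with $\|x-\gamma(t)\|\le4\delta$ satisfies $t\le\iota(x)+1$. The curves built from $T$ and $T'$ vectors agree up to time $T'-1$, and both cutoffs equal one up to time $T'-4$. This proves (c). It also shows that $\|V(x)\|\ge1/5$ when $\iota(x)\le T-6$.

For (b), part (a) lets us assume $\|x\|\le3$, so that $\omega\ge1/25$. If $\varphi(\|x\|)\le1/250$, then $\|W(x)\|\ge1/250$. Otherwise $\|x\|>2$. In that region the tube surrounds only the straight ray, on which $\gamma'=-v_0$. Let $x_\perp$ be the component of $x$ orthogonal to $v_0$. There are three cases.

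- If $\|x_\perp\|\ge\delta/2$, the component of $-V$ orthogonal to $v_0$ is a nonnegative multiple of $x_\perp$. So $\|W\|\ge\varphi(\|x\|)\|x_\perp\|/3\ge\delta/1500$.
- If $\|x_\perp\|<\delta/2$ and $\langle x,v_0\rangle>0$, then $V=-v_0$, and $\langle W,v_0\rangle\ge1/25$.
- If $\|x_\perp\|<\delta/2$ and $\langle x,v_0\rangle<0$, then $V=v_0$, and $\langle W,v_0\rangle\le-1/25$.

Hence (b) holds with $\nu=\delta/1500$. $\blacksquare$
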